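\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\nb}{\mathsf{ne}}
\newcommand{\wnb}{\widehat{\nb}}
\newcommand{\wtheta}{\widehat{\theta}}
\newcommand{\wGamma}{\widehat{\Gamma}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A short proof of the inconsistency of the prediction oracle\\
for structure learning in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

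\begin{document}
\maketitle

\begin{abstract}
The penalty that predicts best is often too small to recover the structure
of a graphical model. Lyu, Tai, Kolar and Aragam quantified this with a
finite-sample upper bound on the probability that the Lasso, tuned by a
prediction oracle, selects the true neighborhood of a node in a Gaussian
model. We give a short proof of their theorem. It rests on one observation:
since lowering the oracle penalty cannot improve prediction, the fitted
error and the projected residual cannot nearly cancel. The proof has no case
analysis of the Lasso path, gives explicit constants, and improves the term
that depends on the sample size. For bounded condition number, it also
extends the inconsistency from neighborhoods of size $O(\log p)$ to
neighborhoods of size $o(p)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most algorithms for learning a graphical model have a tuning parameter that
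controls the sparsity of the output. It is tempting to choose this parameter
by predictive accuracy, as cross-validation (CV) does. The ideal version of
such a rule is the \emph{prediction oracle}, which knows the distribution of
the data and returns the penalty with the smallest prediction error.
Meinshausen and B\"uhlmann~\cite{mb} showed that even this ideal rule can
lead the Lasso to the wrong graph. Lyu, Tai, Kolar and Aragam~\cite{ltka}
then proved a finite-sample bound that holds for every nonsingular Gaussian
model.

Their proof is long. It describes the Lasso path on both sides of the oracle
penalty, separates the case of a line from the case of two rays, and
analyzes the resulting tangency conditions coordinate by coordinate. In this
paper we replace that analysis with a bound on the angle between two
vectors. The argument can be stated in one sentence:
\begin{quote}
\emph{If the oracle selects the true neighborhood, then no variable is much
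more correlated with the noise than the true neighbors are jointly, and this
is unlikely when there are many variables.}
\end{quote}

\paragraph{Contributions}
The paper contains two results.
\begin{enumerate}
\item We give a short proof of the main theorem of~\cite{ltka}, under the
same hypotheses and with a smaller, explicit bound (Theorem~\ref{thm:main}
and Corollary~\ref{cor:original}, Section~\ref{sec:main}).
\item We use the same lemmas to treat much larger neighborhoods
(Theorem~\ref{thm:large}, Section~\ref{sec:main}). The first result does not
depend on this extension.
\end{enumerate}
We quote three standard facts: the KKT conditions, uniqueness of the Lasso
for continuous designs, and the deviation bound for the singular values of a
Gaussian matrix. No lemma of~\cite{ltka} is assumed.

\section{Gaussian graphical models and structure learning}
\label{sec:prelim}

Let $X\sim\N(0,\Sigma)$ take values in $\R^p$, with $\Sigma\succ0$. Its
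undirected graph joins distinct nodes $i$ and $j$ when
$(\Sigma^{-1})_{ij}\neq0$, and \emph{structure learning} asks for this graph
from a sample. In the population regression of $X_j$ on the other variables,
the coefficient of $X_i$ is $-(\Sigma^{-1})_{ij}/(\Sigma^{-1})_{jj}$. The
neighbors of $j$ therefore form the support of a regression vector. A small
spurious coefficient barely affects prediction but changes the support, so
the two tasks can require different penalties.

\section{Related work}
\label{sec:related}

The conflict between prediction and selection has a long history.
Shao~\cite{shao} proved that leave-one-out CV is inconsistent for subset
selection. For the Lasso, Leng, Lin and Wahba~\cite{llw} showed that tuning
for prediction is inconsistent under orthogonal designs, and Meinshausen and
B\"uhlmann~\cite[Proposition~1]{mb} treated Gaussian graphs with one edge.

The closest work is~\cite{ltka}, which contains the only earlier proof of
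Corollary~\ref{cor:original} that we know. We keep three of its ideas:
perturbing the oracle penalty through the KKT conditions, showing that at
most one extra variable can be on the verge of entering, and finishing with
a comparison of Gaussian noise coordinates. The step that connects them,
Lemma~\ref{lem:key}, is what this paper adds. It removes the two cases, the
block inverse calculations, the sign-dependent change of basis, and the
accompanying union bound over sign patterns. We also replace the determinant
computation behind the second idea with a dimension count.

That the Lasso moves toward the least squares fit on its active set as the
penalty decreases is familiar from Efron et al.~\cite{lars}; we derive the
form we need. More recently, Liu~\cite{liu} used a related mechanism to show
that refitting improves in-sample prediction when the penalty is large
compared with the noise correlations of the selected variables. Lyu, Kolar
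and Aragam~\cite{lka} proved that approximate CV is inconsistent for the
graphical Lasso in fixed dimension.

\section{Main results}
\label{sec:main}

\subsection{Neighborhood selection}

We use the setting of~\cite{ltka}, with $X_p$ as the target node. Let
$\Gamma$ be the covariance matrix of $(X_1,\dots,X_{p-1})$, and let $v$ be
the vector of covariances of these variables with $X_p$. Writing
$[m]=\{1,\dots,m\}$, the regression vector and the true neighborhood are
\[
\theta^*:=\Gamma^{-1}v,\qquad \nb^*:=\{j\in[p-1]:\theta^*_j\neq0\}.
\]
The data matrix $\bX\in\R^{n\times p}$ has independent $\N(0,\Sigma)$ rows,
and its columns are $\bX_1,\dots,\bX_p$. For $\lambda>0$, the Lasso estimate
is
\begin{equation}\label{eq:lasso}
\wtheta^\lambda:=\arg\min_{\theta\in\R^{p-1}}\ \frac1{2n}
\Big\|\bX_p-\sum_{j<p}\theta_j\bX_j\Big\|_2^2+\lambda\norm{\theta}_1,
\end{equation}
and $\wnb^\lambda$ denotes its support. An \emph{oracle penalty} $\lambda_*$
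minimizes, over $\lambda>0$, the risk on an independent observation
$Y\sim\N(0,\Sigma)$:
\begin{equation}\label{eq:risk}
\E_Y\Big(Y_p-\sum_{j<p}\wtheta^\lambda_jY_j\Big)^2
=\sigma^2+(\wtheta^\lambda-\theta^*)^\top\Gamma(\wtheta^\lambda-\theta^*),
\end{equation}
where $\sigma^2:=\Sigma_{pp}-v^\top\Gamma^{-1}v>0$. We read
$\wnb^{\lambda_*}=\nb^*$ as the event that \emph{some} oracle penalty selects
$\nb^*$, so our bounds hold however ties are broken.

\subsection{Inconsistency of the prediction oracle}

Write $\kappa(\cdot)$ for the condition number of a positive definite
matrix.

\begin{theorem}\label{thm:main}
Let $\Sigma\succ0$, $s:=|\nb^*|\ge1$ and $\kappa:=\kappa(\Gamma)$. For every
$n\ge1$,
\begin{equation}\label{eq:main}
\Prob(\wnb^{\lambda_*}=\nb^*)\le
2^{s+2}\Big(p^{-1/(40\kappa)}+p\,e^{-n/(576\kappa)}\Big).
\end{equation}
\end{theorem}

Since $\Gamma$ is a principal submatrix of $\Sigma$, we have
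$\kappa\le\kappa(\Sigma)\le s^2\kappa(\Sigma)^6$. Together with $p\le sp$,
this gives the main theorem of Lyu et al.

\begin{corollary}[{\cite[Theorem~1]{ltka}}]\label{cor:original}
Under the same hypotheses, and with universal implied constants,
\[
\Prob(\wnb^{\lambda_*}=\nb^*)<
O\Big(2^s\Big(p^{-\Omega(1/\kappa(\Sigma))}
+sp\,e^{-\Omega(n/(s^2\kappa(\Sigma)^6))}\Big)\Big).
\]
\end{corollary}

Both bounds are informative only when $s=O(\kappa^{-1}\log p)$. A small
change in the last step of the proof lifts this restriction.

\begin{theorem}\label{thm:large}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\Prob(\wnb^{\lambda_*}=\nb^*)\le
2^{s+2}\Big((s/p)^{s/(40\kappa)}+p^{s+1}e^{-n/(576\kappa)}\Big).
\]
\end{theorem}

In particular, the probability of recovery tends to zero if $\kappa$ is
bounded, $s=o(p)$, and $n\ge C\kappa s\log p$ for a large enough universal
constant $C$. We have not tried to optimize the constants.

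\section{Application to graphical models}
\label{sec:gm}

As in~\cite{ltka}, a bound for one neighborhood can be applied to both
undirected and directed models. Suppose that each nodewise regression uses
its own oracle penalty, and let $B(p,s)$ be the right side
of~\eqref{eq:main} with $\kappa(\Sigma)$ in place of $\kappa$.

\paragraph{Undirected graphs}
If some node has degree $s\ge1$, then all $p$ estimated neighborhoods are
correct with probability at most $B(p,s)$.

\paragraph{Directed acyclic graphs}
In a linear Gaussian structural equation model with a known topological
order, the parents of a node are the support of its regression on its
predecessors. If some node has $s\ge1$ parents and $m$ predecessors, the
Lasso regressions therefore return the true graph with probability at most
$B(m+1,s)$.

\section{Proof overview}
\label{sec:overview}

This section explains the idea; the complete proof of Theorem~\ref{thm:main}
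is in Appendices~\ref{app:main} and~\ref{app:omitted}. Let $A$ be the design
matrix and $\eps$ the regression noise, both divided by $\sqrt n$. Suppose
that an oracle penalty $\lambda$ selects $S=\nb^*$. Let
$\Delta=\wtheta^\lambda-\theta^*$ be the error and $r=\eps-A\Delta$ the
residual. If $P_S$ projects onto the span of the columns in $S$, then
\[
P_S\eps=A\Delta+P_Sr .
\]

When the penalty is lowered slightly, the fitted values move in the
direction $P_Tr$, where $T\supseteq S$ is the new support. The risk cannot
decrease in this direction. If the sample covariance were exactly $\Gamma$,
this would say that $\inner{A\Delta}{P_Tr}\ge0$. But $A\Delta$ lies in the
range of $P_S$, so this inner product equals $\inner{A\Delta}{P_Sr}$
\emph{whether or not a new variable has entered}. The two summands of
$P_S\eps$ would thus meet at an angle of at most $90^\circ$. Allowing for
sampling error, we get $120^\circ$, which still gives
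\[
\norm{A\Delta}_2+\norm{P_Sr}_2\le2\norm{P_S\eps}_2 .
\]

By the KKT conditions, the left side controls every noise correlation
$|A_j^\top\eps|$. So the largest of $p-1$ Gaussian variables, which is
typically of order $\sqrt{\log p}$, is at most a constant times the length
of an $s$-dimensional Gaussian vector. This event accounts for the first
term of~\eqref{eq:main}, and the sampling error accounts for the second.

\section{Conclusion}

The finite-sample inconsistency of the prediction oracle follows from a
one-sided optimality condition and an angle bound, and it persists for
neighborhoods far larger than $\log p$. Our results concern the oracle
penalty. The approximation of this penalty by CV is a separate result
of~\cite{ltka}, which we have not revisited. A direct finite-sample bound
for the CV penalty would be a natural next step.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
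\label{app:main}

The bounds in Theorems~\ref{thm:main} and~\ref{thm:large} exceed $1$ when
$n\le s+1$, so assume $n\ge s+2$. Multiplying $X$ by a positive constant
only reparametrizes the Lasso path and rescales the risk, so assume also
\[
\kappa^{-1}I\preceq\Gamma\preceq I .
\]
Write $S:=\nb^*$ and $\norm{\cdot}:=\norm{\cdot}_2$, and define
\[
A:=\frac{[\bX_1\,|\cdots|\,\bX_{p-1}]}{\sqrt n},\quad
\wGamma:=A^\top A,\quad
\eps:=\frac{\bX_p}{\sqrt n}-A\theta^*,\quad
r^\lambda:=\eps-A(\wtheta^\lambda-\theta^*).
\]
Then $\eps\sim\N(0,\sigma^2I/n)$ is independent of $A$. Conditioning on
$\eps$ shows that
\[
\xi:=\sqrt n\,A^\top\eps/\norm{\eps}\sim\N(0,\Gamma),
\qquad\text{and so}\qquad
W:=\xi_S^\top\Gamma_S^{-1}\xi_S\sim\chi^2_s .
\]
Here and below, a subscript $T\subseteq[p-1]$ selects coordinates of a
vector, columns of $A$, or a principal submatrix of $\Gamma$ or $\wGamma$
(taken before inverting). The orthogonal projection onto the column space of
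$A_T$ is $P_T$.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] The KKT conditions for~\eqref{eq:lasso} give
$|A_j^\top r^\lambda|\le\lambda$ for all $j$, and
$A_j^\top r^\lambda=\lambda\,\sign(\wtheta_j^\lambda)$ when
$\wtheta^\lambda_j\neq0$.
\item[(F2)] If the design matrix has a density, then almost surely the Lasso
solution is unique for every response and every $\lambda>0$
\cite[Lemmas~3 and~4]{tib}.
\item[(F3)] If $G\in\R^{n\times m}$, $m\le n$, has independent $\N(0,1)$
entries and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$ all
singular values of $G$ lie within $\sqrt m+t$ of $\sqrt n$
\cite[Corollary~5.35]{ver}.
\end{enumerate}
By (F2), $\lambda\mapsto\wtheta^\lambda$ is almost surely continuous. Indeed,
it is locally bounded because
$\lambda\norm{\wtheta^\lambda}_1\le\norm{\bX_p}^2/(2n)$, and every limit
point of $\wtheta^{\lambda'}$ as $\lambda'\to\lambda$
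solves~\eqref{eq:lasso}.

Set $\eta:=1/(4\sqrt\kappa)$. Call a nonempty set $T\subseteq[p-1]$
\emph{regular} if
\[
(1-\eta)\wGamma_T\preceq\Gamma_T\preceq(1+\eta)\wGamma_T .
\]
Nonempty subsets of a regular set are regular. If $T$ is regular and $u,u'$
are supported on $T$, then
\begin{gather}
\tfrac34I\preceq\wGamma_T^{-1}\preceq\tfrac54\Gamma_T^{-1}
\preceq\tfrac54\kappa I,\label{eq:eig}\\
|u^\top(\Gamma-\wGamma)u'|\le\eta\norm{Au}\norm{Au'}.\label{eq:bilinear}
\end{gather}
The first line uses $\eta\le1/4$. The second holds because
$\wGamma_T^{-1/2}\Gamma_T\wGamma_T^{-1/2}-I$ has operator norm at most
$\eta$.

The next three lemmas are proved in Appendix~\ref{app:omitted}. The first is
a version of the lemma in~\cite[Appendix~C.2]{ltka}, and the other two are
routine Gaussian estimates.

\begin{lemma}\label{lem:ties}
Almost surely, for every $\lambda>0$ with $\wnb^\lambda=S$, at most $s+1$
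indices $j$ satisfy $|A_j^\top r^\lambda|=\lambda$.
\end{lemma}

\begin{lemma}\label{lem:regular}
A fixed nonempty set $T$ with $|T|\le s+1$ fails to be regular with
probability at most $2^{s+2}e^{-n/(576\kappa)}$.
\end{lemma}

\begin{lemma}\label{lem:tails}
For every $x\ge0$ and $J\subseteq[p-1]$,
\[
\Prob(7\kappa W>x)\le2^se^{-x/(20\kappa)},\qquad
\Prob(\kappa\xi_j^2\le x\text{ for all }j\in J)\le\exp(-|J|e^{-x}/2).
\]
\end{lemma}

From now on we discard the null sets of (F2) and Lemma~\ref{lem:ties}. The
main step is deterministic.

\begin{lemma}\label{lem:key}
Suppose that an oracle penalty selects $S$, and that $S\cup\{j\}$ is regular
for every $j\in[p-1]$. Then $\norm{\xi_U}^2\le7W$ for every regular set $U$
with $|U|\le s$. In particular, $\xi_j^2\le7W$ for every $j\in[p-1]$.
\end{lemma}

\begin{proof}
Let $\lambda$ be this penalty, and put $\Delta:=\wtheta^\lambda-\theta^*$
and $r:=r^\lambda$. Since $\Delta$ is supported on $S$, the vectors
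$a:=A\Delta$ and $b:=P_Sr$ satisfy $a+b=P_S\eps$.

\emph{Step 1: lower the penalty.}
There are finitely many sign vectors, so we can choose a strictly increasing
sequence $\lambda_k\to\lambda$ along which $z:=\sign(\wtheta^{\lambda_k})$
is constant. Let $T$ be the support of $z$. By (F1) and continuity,
\[
S\subseteq T,\qquad A_T^\top r^{\lambda_k}=\lambda_kz_T,\qquad
A_T^\top r=\lambda z_T .
\]
Lemma~\ref{lem:ties} gives $|T|\le s+1$, so $T$ is regular. Subtracting the
two equations gives
$\wGamma_T(\wtheta^{\lambda_k}-\wtheta^\lambda)_T=(\lambda-\lambda_k)z_T$.
Thus $\wtheta^{\lambda_k}=\wtheta^\lambda+t_kh$, where
$t_k:=1-\lambda_k/\lambda$ and $h$ is supported on $T$ with
$h_T:=\wGamma_T^{-1}A_T^\top r$. Note that $Ah=P_Tr$. As $\lambda$
minimizes~\eqref{eq:risk}, we have
$2t_k\Delta^\top\Gamma h+t_k^2h^\top\Gamma h\ge0$. Dividing by $t_k>0$ and
letting $k\to\infty$ yields
\begin{equation}\label{eq:first}
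\Delta^\top\Gamma h\ge0 .
\end{equation}

\emph{Step 2: bound the angle between $a$ and $b$.}
By~\eqref{eq:eig} and $s+1\le2s$,
\begin{equation}\label{eq:lengths}
\begin{aligned}
\norm{b}^2&=\lambda^2z_S^\top\wGamma_S^{-1}z_S\ge\tfrac34s\lambda^2,\\
\norm{P_Tr}^2&=\lambda^2z_T^\top\wGamma_T^{-1}z_T
\le\tfrac52\kappa s\lambda^2\le4\kappa\norm{b}^2 .
\end{aligned}
\end{equation}
The vector $a$ is fixed by both $P_S$ and $P_T$. Hence
\eqref{eq:bilinear}, \eqref{eq:first} and~\eqref{eq:lengths} give
\[
\inner{a}{b}=\inner{a}{P_Tr}=\Delta^\top\wGamma h
\ge-\eta\norm{a}\norm{P_Tr}\ge-\tfrac12\norm{a}\norm{b} .
\]
It follows that
\begin{equation}\label{eq:angle}
\norm{P_S\eps}^2=\norm{a+b}^2\ge\norm{a}^2+\norm{b}^2-\norm{a}\norm{b}
\ge\tfrac14(\norm{a}+\norm{b})^2 .
\end{equation}

\emph{Step 3: bound the noise correlations.}
By~\eqref{eq:eig}, $A_U$ has operator norm at most $\sqrt{4/3}$. Using
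$\eps=a+r$, (F1) and~\eqref{eq:lengths}, we get
\[
\norm{A_U^\top\eps}\le\sqrt{4/3}\,\norm{a}+\sqrt s\,\lambda
\le\sqrt{4/3}\,(\norm{a}+\norm{b}).
\]
Now \eqref{eq:angle} and~\eqref{eq:eig} give
\[
\norm{A_U^\top\eps}^2\le\tfrac{16}3\norm{P_S\eps}^2
=\tfrac{16}3\,\eps^\top A_S\wGamma_S^{-1}A_S^\top\eps
\le\tfrac{20}3\,\eps^\top A_S\Gamma_S^{-1}A_S^\top\eps .
\]
Multiplying by $n/\norm{\eps}^2$ proves $\norm{\xi_U}^2\le7W$. The last
claim follows because $\{j\}\subseteq S\cup\{j\}$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x:=\frac12\log p$. If $\wnb^{\lambda_*}=S$, then by
Lemma~\ref{lem:key} either some $S\cup\{j\}$ is not regular, or
$7\kappa W>x$, or $\kappa\xi_j^2\le x$ for all $j\in[p-1]$. By
Lemmas~\ref{lem:regular} and~\ref{lem:tails}, and since $p-1\ge p/2$,
\[
\Prob(\wnb^{\lambda_*}=S)\le
2^{s+2}p\,e^{-n/(576\kappa)}+2^sp^{-1/(40\kappa)}+e^{-\sqrt p/4}.
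\]
Finally, $e^{-\sqrt p/4}\le4/\sqrt p\le4p^{-1/(40\kappa)}$ and
$2^s+4\le2^{s+2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:large}}
\label{app:large}

Keep the conventions of Appendix~\ref{app:main}, and put $\rho:=p/s$ and
$x:=\frac12\log\rho$. The claimed bound exceeds $1$ if $\rho\le2^{40}$, so
assume $\rho>2^{40}$. By Lemmas~\ref{lem:regular} and~\ref{lem:tails},
outside an event of probability at most
\[
2^{s+2}p^{s+1}e^{-n/(576\kappa)}+2^s\rho^{-s/(40\kappa)},
\]
all nonempty sets of size at most $s+1$ are regular and $7\kappa W\le sx$.
If in addition $\wnb^{\lambda_*}=S$, then Lemma~\ref{lem:key} gives
$\kappa\norm{\xi_U}^2\le sx$ whenever $|U|=s$. Hence at most $s-1$ indices
have $\kappa\xi_j^2>x$, and so $\kappa\xi_j^2\le x$ throughout some set $J$
of size $p-s\ge p/2$. There are $\binom{p-1}{s-1}\le(e\rho)^s$ choices of
$J$. By Lemma~\ref{lem:tails}, the probability that one of them has this
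property is at most
\[
\big(e\rho\,e^{-\sqrt\rho/4}\big)^s\le\rho^{-s}\le\rho^{-s/(40\kappa)},
\]
where we used $\rho>2^{40}$. Adding the two bounds proves the theorem.\qed

\section{Omitted proofs}
\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:ties}}

If the conclusion fails at $\lambda$, then $A_U^\top r^\lambda=\lambda z$
for some $U$ of size $s+2$ and some $z\in\{\pm1\}^U$. Therefore
\[
A_U^\top\eps=A_U^\top A_S(\wtheta^\lambda-\theta^*)_S+\lambda z
\]
lies in the span of $z$ and the $s$ columns of $A_U^\top A_S$. This is a
proper subspace of $\R^U$ that depends only on $A$, $U$ and $z$. Since
$n\ge s+2$, the matrix $A_U$ almost surely has full column rank. So, given
$A$, the vector $A_U^\top\eps$ has a density and lies in this subspace with
probability zero. There are finitely many pairs $(U,z)$.\qed

\subsection{Proof of Lemma~\ref{lem:regular}}

Put $m:=|T|$, $\delta:=\eta/3$ and $t:=\max\{\delta\sqrt n-\sqrt m,0\}$. The
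matrix $\sqrt n\,A_T\Gamma_T^{-1/2}$ has independent $\N(0,1)$ entries.
By (F3),
\[
(1-\delta)^2\Gamma_T\preceq\wGamma_T\preceq(1+\delta)^2\Gamma_T
\]
except with probability at most $2e^{-t^2/2}$, a claim that is trivial when
$t=0$. These inequalities imply regularity, because
$(1-3\delta)(1+\delta)^2\le1\le(1+3\delta)(1-\delta)^2$ for
$0\le\delta\le1/12$. Since $\delta^2n\le(t+\sqrt m)^2\le2t^2+2m$,
\[
2e^{-t^2/2}\le2e^{m/2}e^{-\delta^2n/4}\le2^{s+2}e^{-n/(576\kappa)},
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lem:tails}}

The first bound is Markov's inequality, since
$\E e^{3W/8}=(1-3/4)^{-s/2}=2^s$ and $3/56>1/20$.

For the second, $\sqrt\kappa\,\xi$ has the law of $Z+Z'$, where
$Z\sim\N(0,I)$ and $Z'\sim\N(0,\kappa\Gamma-I)$ are independent. Among
intervals of a given length, the centered one has the largest standard
Gaussian mass. Conditioning on $Z'$ therefore bounds the probability by
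$\Prob(g^2\le x)^{|J|}$, where $g\sim\N(0,1)$. Enclosing a square in its
circumscribed disc gives the classical estimate
\[
\Prob(g^2\le x)^2\le\Prob(\chi^2_2\le2x)=1-e^{-x}\le\exp(-e^{-x}),
\]
and the second bound follows.\qed

\end{document}
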